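# A DIRECT PROOF OF THE NECESSARY CONDITIONS FOR OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stratified necessary conditions of Clarke and de Pinho for control problems with Lipschitz data and a mixed constraint satisfying the bounded slope condition. Ekeland's principle is applied to one explicit functional, and the normalized residuals at the resulting point are the approximate multipliers. No earlier maximum principle or Euler–Lagrange theorem is used. The original statement needs two corrections, and we prove it with these and no others. The Weierstrass condition holds on the open ball of the given radius rather than the closed one, as is already known. The constraint set must also be closed, and not just locally closed, in a tube about the optimal process. Examples show that neither correction can be dropped.

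**Key words.** optimal control, mixed constraints, bounded slope condition, Ekeland's principle, nonsmooth analysis

**AMS subject classifications.** 49K15, 49K21, 49J52

## 1. Introduction

This article concerns first-order conditions for control problems subject to a constraint $(x(t),u(t))\in S(t)$. Clarke and de Pinho [8] showed that much of the theory of such problems follows from one result, their Theorem 2.1. They derive it from the necessary conditions for differential inclusions in Clarke's memoir [6], where most of the work is done. Our purpose is to prove it directly.

The idea is as follows. We treat both components of a point $(y,u)\in S(t)$ as controls, so that the state $x$ is obtained by integration. We then nearly minimize the Euclidean norm of three residuals: the excess of the cost over a level just below the optimal one, the endpoint error, and $x-y$ in a weighted $L^2$ space. Optimality says that this norm does not vanish, so it can be differentiated. Its gradient, a unit vector, supplies the multipliers. The bounded slope condition prevents them from tending to zero.

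Read literally, the theorem of [8] is false in two marginal respects. Section 2 states it with the Weierstrass condition on the open ball and with a closedness hypothesis, (H5), which is automatic when the sets $S(t)$ are closed. Section 3 discusses earlier work and gives the two counterexamples. Section 4 contains the proof.

We use the notation of [9]. The closed unit ball is $B$, and $d_C$ is the distance function of a set $C$. A vector $\zeta$ belongs to the *proximal normal cone* $N^P_C(w)$ if $\langle\zeta,w'-w\rangle\le c|w'-w|^2$ for some $c\geq 0$ and all $w'\in C$. Limits of proximal normals at points of $C$ tending to $w$ form the *limiting normal cone* $N^L_C(w)$, whose closed convex hull is $N^C_C(w)$. For a locally Lipschitz function $g$, the *limiting subdifferential* is $\partial_Lg(w)=\{\zeta:(\zeta,-1)\in N^L_{\operatorname{epi}g}(w,g(w))\}$, and $\partial_Cg=\operatorname{co}\partial_Lg$.

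Apart from basic real analysis, we need three standard tools.

**Calculus in finite dimensions** [9, 15]. Let $g,h$ be Lipschitz near $w$, and let $C$ be locally closed at $w\in C$.

- We have $\partial_L(g+h)\subset\partial_Lg+\partial_Lh$, $\ \partial_L(\lambda g)=\lambda\partial_Lg$ for $\lambda\ge0$, and $\partial_C(-g)=-\partial_Cg$.
- Subgradients are bounded by the Lipschitz constant, and $\partial_Lg=\{\nabla g\}$ if $g$ is $C^1$. Subgradients and normals transform like gradients under invertible affine maps.
- The graphs of $\partial_Lg$ and $N^L_C$ are closed over a neighborhood of $w$.
- *Fermat's rule*: if $w$ minimizes $g$ locally on $C$, then $0\in\partial_Lg(w)+N_C^L(w)$.

**Ekeland's principle** [10]. Let $\Phi\ge0$ be continuous on a complete metric space $(X,d)$, and let $\Phi(z_*)\le\delta^2$ with $\delta>0$. Then some $z$ with $d(z,z_*)\le\delta$ minimizes $\Phi+\delta\,d(\cdot,z)$ on $X$.

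**Measurable projection and selection** [3, Chapter III]. If $\Gamma\subset[a,b]\times\mathbb R^N$ is $\mathcal L\times\mathcal B$ (Lebesgue $\times$ Borel) measurable, then its projection $P$ on $[a,b]$ is measurable. Moreover, some measurable function $w$ satisfies $(t,w(t))\in\Gamma$ for almost every $t\in P$.

## 2. The theorem on mixed constraints

The problem is

$$
(P)\qquad\left\{\begin{array}{l}
\text{Minimize } J(x,u):=\ell(x(a),x(b))+\int_a^b\Lambda_t(x(t),u(t))\,dt\\[2pt]
\text{subject to}\\[2pt]
x'(t)=f_t(x(t),u(t)),\quad (x(t),u(t))\in S(t)\quad\text{a.e. } t\in[a,b],\\[2pt]
(x(a),x(b))\in E.
\end{array}\right.
$$

Here $x$ is an arc (an absolutely continuous function) with values in $\mathbb R^n$, and $u$ is measurable with values in $\mathbb R^m$. Throughout, $f$, $\Lambda$ and the graph of $S$ are $\mathcal L\times\mathcal B$ measurable, $E$ is closed, and $\ell$ is locally Lipschitz. A pair $(x,u)$ is *admissible* if it meets the constraints and has finite cost.

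Fix an admissible pair $w_*=(x_*,u_*)$, and put $e_*=(x_*(a),x_*(b))$. A *radius function* is a measurable map $R:[a,b]\to(0,+\infty]$. We write

$$
S_*^{\epsilon,R}(t):=\{(x,u)\in S(t):|x-x_*(t)|\le\epsilon,\ |u-u_*(t)|\le R(t)\},
$$

$$
H_t^{\lambda,p}(x,u):=\langle p,f_t(x,u)\rangle-\lambda\Lambda_t(x,u).
$$

The hypotheses for the radius $R$ involve numbers $\epsilon,\eta>0$ and measurable functions $k_x,k_u,k_S:[a,b]\to[0,\infty)$.

**(H1)** $J(x,u)\ge J(x_*,u_*)$ for every admissible $(x,u)$ such that $(x(t),u(t))\in S_*^{\epsilon,R}(t)$ a.e. and $\int_a^b|x'-x_*'|\,dt\le\epsilon$.

**(H2)** For almost every $t$, any two points $w_i=(x_i,u_i)$ of some neighborhood of $S_*^{\epsilon,R}(t)$ satisfy

$$
|f_t(w_1)-f_t(w_2)|+|\Lambda_t(w_1)-\Lambda_t(w_2)|\le k_x(t)|x_1-x_2|+k_u(t)|u_1-u_2|.
$$

**(H3)** For almost every $t$ and every $w\in S_*^{\epsilon,R}(t)$, the set $S(t)$ is locally closed at $w$, and the *bounded slope condition* holds:

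$$
(\alpha,\beta)\in N^P_{S(t)}(w)\implies|\alpha|\le k_S(t)|\beta|.
$$

**(H4)** The functions $k_x$ and $k_Sk_u$ are summable, and $R\ge\eta k_S$ a.e.

**(H5)** For some radius function $r$ with $\eta k_S\le r\le R$ a.e., the set $S_*^{\epsilon,r}(t)$ is closed for almost every $t$.

Conditions (H1)–(H4) are the hypotheses of [8, Theorem 2.1], with the Lipschitz moduli of $f$ and $\Lambda$ added together. Condition (H5) holds with $r=R$ whenever $S(t)$, or just $S_*^{\epsilon,R}(t)$, is closed.

**Theorem 2.1.** *Let* (H1)–(H5) *hold.*

1. *There are an arc $p$ and a number $\lambda_0\in\{0,1\}$ for which we have the* **nontriviality condition**

$$
(\lambda_0,p(t))\ne0\quad\forall\,t\in[a,b],
$$

*the* **transversality condition**

$$
(p(a),-p(b))\in\lambda_0\partial_L\ell(e_*)+N_E^L(e_*),\tag{2.1}
$$

*the* **Euler adjoint inclusion**

$$
(-p'(t),0)\in\partial_CH_t^{\lambda_0,p(t)}(w_*(t))-N^C_{S(t)}(w_*(t))\quad\text{a.e.},\tag{2.2}
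$$

*and, for almost every $t$, the* **Weierstrass condition of radius $R$**

$$
(x_*(t),u)\in S(t),\ |u-u_*(t)|<R(t)\implies H_t^{\lambda_0,p(t)}(x_*(t),u)\le H_t^{\lambda_0,p(t)}(w_*(t)).\tag{2.3}
$$

2. *Suppose that* (H1)–(H5) *hold for each of a sequence of radius functions $R_i$, with parameters that may depend on $i$, and that $\liminf_iR_i(t)=+\infty$ a.e. Then the same conclusions hold with the* **global Weierstrass condition**, *that is,* (2.3) *with $R\equiv+\infty$.*

In both parts we obtain the adjoint inclusion in the sharper form

$$
p'(t)\in\operatorname{co}\big\{\omega:(\omega,0)\in\partial_L\big(-H_t^{\lambda_0,p(t)}\big)(w_*(t))+N^L_{S(t)}(w_*(t))\big\}\quad\text{a.e.}\tag{2.4}
$$

This implies (2.2), because $\operatorname{co}\partial_L(-H)=-\partial_CH$ and $\operatorname{co}N^L_{S(t)}\subset N^C_{S(t)}$.

## 3. Relation to the literature

The proof in [8] turns $(P)$ into a differential inclusion with additional states and estimates the normals to its graph. It then invokes [6, Corollary 3.5.3] and lets a parameter tend to infinity. Guo and Ye [11] follow the same route, and (2.4) appears in their Theorem 2.1.

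The result quoted from [6] is itself reached in stages, through a Lipschitz problem of Bolza, Lipschitz inclusions, and pseudo-Lipschitz inclusions; see also [7]. Shorter proofs of it, based on exact penalization and a necessary condition for a Bolza problem, are due to Ioffe (see [12, Section 8.2.4], [13], and the book [2]).

The argument below needs none of these intermediate theorems. It uses no relaxation or approximation of trajectories, and it does not separate the normal and abnormal cases. Taking $f_t(x,u)=u$ and $\Lambda=0$, it also proves the necessary conditions for differential inclusions under the bounded slope condition, with the same two corrections.

Several ingredients have earlier sources. (Our attributions to [2, 4–7, 13, 14, 16] are partly from memory.)

- Replacing the state by an independent variable, under a quadratic penalty, is Clarke's decoupling technique [5]. Vinter and Zheng [16] combine it with Ekeland's principle, and these are the closest precedents for our argument.
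- Applying Ekeland's principle to a residual that includes a shifted cost is a familiar way to prove maximum principles; see [4, 14].
- Proposition 4.1(b) is a case of the known fact that bounded slope implies pseudo-Lipschitz behavior [6]. We include a proof.
- Our rescaling of the control is related to the weight used in [8, Section 9]. As we recall, penalties near the edge of the ball also occur in [2, 13].

The simplification comes from how these are assembled in (4.6). The decoupling error goes under the same square root as the other residuals, while the edge penalty stays outside it.

**An example concerning the closed ball.** In [8], condition (2.3) is asserted for $|u-u_*(t)|\le R(t)$. Bettiol, Boccia and Vinter [1] showed that assertions of this kind can fail; see also [11]. Here is an instance. On $[0,1]$, minimize $-x(1)$ subject to

$$
x'=u,\qquad x(0)=0,\qquad (x,u)\in S:=\{u=0\}\cup\{u=1+x\}.
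$$

Take $w_*=0$, $\epsilon=1/2$ and $R=k_S=1$. Any competitor in (H1) has $u\ge0$, and hence $x\ge0$. Where $x>0$, the bound $|u|\le1$ forces $u=0$. Thus $xx'=0$ a.e. and $x\equiv0$, so (H1) holds. The other hypotheses are clear. Nontriviality, (2.1) and (2.2) give $p\equiv\lambda_0=1$. The Weierstrass inequality at $u=1$ would then read $1\le0$.

**An example concerning closedness.** On $[0,1]$, minimize $x(0)$ subject to $x'=0$, with free endpoints and

$$
S(t):=\{(x,u)\in\mathbb R^2:|x|<t\}.
$$

The only admissible arc is $x_*\equiv0$. The sets $S(t)$ are open, so they are locally closed at each of their points and have no nonzero normals. Hence (H1)–(H4) hold for every $R$, with $k_x=k_u=k_S=0$. But (2.1) and (2.2) require $p(0)=\lambda_0$, $p(1)=0$ and $p'=0$, which contradicts nontriviality. Thus (H5) cannot be omitted from either part of the theorem.

## 4. Proof of Theorem 2.1

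Call $(\lambda,p)$ a *multiplier* if $\lambda\ge0$, $p$ is an arc, and (2.1) and (2.4) hold with $\lambda_0=\lambda$. Positive multiples of a multiplier are multipliers. We discard the null set of $t$ on which the pointwise hypotheses fail.

**Normalization.** Put $\kappa:=k_S+\min\{r,1/(1+k_u)\}$. Then $\kappa>0$, the function $\kappa k_u$ is summable, and $r/\kappa\ge\eta/(1+\eta)$. Introduce new variables by

$$
x=x_*(t)+\hat x,\qquad u=u_*(t)+\kappa(t)\hat u,
$$

and subtract from $f_t$, $\Lambda_t$ and $\ell$ their values at $w_*$. The radii become $R/\kappa$ and $r/\kappa$. A normal or subgradient $(\alpha,\beta)$ in the $(x,u)$ variables becomes $(\alpha,\kappa\beta)$. Consequently the multipliers and the Weierstrass condition are unchanged.

Dropping the hats, we have $w_*=0$, $e_*=0$, $f_t(0)=0$ and $\Lambda_t(0)=\ell(0)=0$. With the summable function $k:=1+k_x+\kappa k_u$,

$$
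|f_t(w_1)-f_t(w_2)|+|\Lambda_t(w_1)-\Lambda_t(w_2)|\le k(t)|w_1-w_2|\tag{4.1}
$$

on a neighborhood of $S_*^{\epsilon,R}(t)$. Let $T(t):=\{(x,u):|x|<\epsilon,\ |u|<R(t)\}$. This set is open, so (H3) passes to limiting normals:

$$
w\in S(t)\cap T(t),\ (\alpha,\beta)\in N^L_{S(t)}(w)\implies|\alpha|\le|\beta|.\tag{4.2}
$$

Let $Z(t)$ consist of the points outside $T(t)$ together with those of $\operatorname{cl}S(t)\setminus S(t)$. (For closed $S(t)$, it is just the complement of $T(t)$.) A closed set that misses $Z(t)$ meets $S(t)$ in a closed subset of $T(t)$. By local closedness and by (H5), respectively,

$$
d_{Z(t)}>0\ \text{ on } S(t)\cap T(t),\qquad d_{Z(t)}(0)\ge\rho_0:=\min\{\epsilon,\eta/(1+\eta)\}.\tag{4.3}
$$

The projection theorem shows that the distance to a multifunction with measurable graph is measurable in $t$. Being continuous in $w$, it is jointly measurable. Applying this first to $S$ and then to $Z$, we see that $d_{Z(t)}(w)$ is $\mathcal L\times\mathcal B$ measurable.

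**Two preliminary facts.** For $w\in S(t)\cap T(t)$ and $\lambda,\gamma\ge0$, define

$$
A_t(\lambda,p,w,\gamma):=\big\{\omega:(\omega,0)\in\partial_L\big(-H_t^{\lambda,p}\big)(w)+N^L_{S(t)}(w)+\gamma B\big\}.
$$

Thus (2.4) reads $p'(t)\in\operatorname{co}A_t(\lambda_0,p(t),0,0)$.

**Proposition 4.1.**

(a) *Every $\omega\in A_t(\lambda,p,w,\gamma)$ satisfies $|\omega|\le2k(t)(\lambda+|p|)+2\gamma$.*

(b) *If $(0,v)\in S(t)$ and $3|x|<d_{Z(t)}(0,v)$, then there is $u$ with $(x,u)\in S(t)$ and $|(x,u)-(0,v)|\le3|x|$.*

*Proof.* (a) By (4.1), we have $(\omega-\zeta_1,-\zeta_2)\in N^L_{S(t)}(w)$ for some $\zeta=(\zeta_1,\zeta_2)$ with $|\zeta|\le k(t)(\lambda+|p|)+\gamma$. Then (4.2) gives $|\omega|\le|\zeta_1|+|\zeta_2|\le2|\zeta|$.

(b) Take a closed ball about $(0,v)$ whose radius lies strictly between $3|x|$ and $d_{Z(t)}(0,v)$. Its intersection with $S(t)$ is a compact subset of $T(t)$. Let $(y,u)$ minimize $2|y-x|+|u-v|$ on that subset. The minimum is at most $2|x|$, so

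$$
|(y,u)-(0,v)|\le|x|+|y-x|+|u-v|\le3|x|.
$$

Hence $(y,u)$ is a local minimizer on $S(t)$. If $y\ne x$, Fermat's rule produces a normal $(\alpha,\beta)$ with $|\alpha|=2$ and $|\beta|\le1$, contrary to (4.2). ∎

The second fact is a routine passage to the limit.

**Proposition 4.2.** *Let $\lambda_i\ge0$ and arcs $p_i$ be such that $\lambda_i+\|p_i\|_\infty$ is bounded and*

$$
(p_i(a),-p_i(b))\in\lambda_i\partial_L\ell(e_i)+N^L_E(e_i)+\delta_iB,\tag{4.4}
$$

$$
p_i'(t)\in\operatorname{co}A_t(\lambda_i,p_i(t),w_i(t),\gamma_i(t))\quad\text{a.e.},\tag{4.5}
$$

*where $e_i\in E$, $w_i(t)\in S(t)\cap T(t)$, and $0\le\gamma_i\le ck$ for a constant $c$. Suppose that $(e_i,\delta_i)\to0$ and that $(w_i(t),\gamma_i(t))\to0$ a.e. Then a subsequence of $(\lambda_i,p_i)$ converges uniformly to a multiplier.*

*Proof.* Proposition 4.1(a) gives $|p_i'|\le c'k$ for a constant $c'$. By the Arzelà–Ascoli theorem we may assume that $\lambda_i\to\lambda$ and that $p_i$ converges uniformly to an arc $p$. Closedness of the graphs turns (4.4) into (2.1).

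For $q\in\mathbb R^n$, Fatou's lemma on each subinterval, followed by differentiation, gives

$$
\langle q,p'(t)\rangle\le\limsup_i\,\langle q,p_i'(t)\rangle\quad\text{a.e.}
$$

Fix a $t$ at which this holds for all rational $q$, and at which (4.5) and the assumed convergence hold. Given such a $q$, choose $\omega_i\in A_t(\lambda_i,p_i(t),w_i(t),\gamma_i(t))$ with $\langle q,\omega_i\rangle\ge\langle q,p_i'(t)\rangle$. The $\omega_i$ are bounded. By the sum rule,

$$
\partial_L\big(-H_t^{\lambda_i,p_i(t)}\big)(w_i(t))\subset\partial_L\big(-H_t^{\lambda,p(t)}\big)(w_i(t))+k(t)\big(|\lambda_i-\lambda|+|p_i(t)-p(t)|\big)B.
$$

So all cluster points of $(\omega_i)$ lie in the compact set $A:=A_t(\lambda,p(t),0,0)$. Therefore $\langle q,p'(t)\rangle\le\max_{\omega\in A}\langle q,\omega\rangle$ for all rational $q$, which means that $p'(t)\in\operatorname{co}A$. ∎

**The main step.** For $0<\rho<\rho_0/3$, put

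$$
D_t^\rho(w):=\min\{d_{Z(t)}(w),\ 1/\rho-|w|\}.
$$

This function is $1$-Lipschitz in $w$, and $D_t^\rho(0)>3\rho$.

**Proposition 4.3.** *There is a nonzero multiplier $(\lambda,p)$ such that, for almost every $t$,*

$$
(0,v)\in S(t),\ D_t^\rho(0,v)>2\rho\implies H_t^{\lambda,p(t)}(0,v)\le H_t^{\lambda,p(t)}(0).
$$

*Proof.* Set $M:=3+\|k\|_1^{1/2}$ and $L:=3M/\rho^2$, and define

$$
W(t):=\{w\in S(t):D^\rho_t(w)\ge\rho\},\qquad\psi_t(w):=L\,\big(2\rho-D^\rho_t(w)\big)^+ .
$$

The set $W(t)$ is a closed subset of $T(t)$ that contains $0$ and has diameter at most $2/\rho$. The penalty $\psi_t$ is $L$-Lipschitz and vanishes on $\rho B$. It equals $3M/\rho$ where $D_t^\rho=\rho$.

*Step 1: the functional.* Let $X$ be the set of pairs $z=(e,w)$, where $e=(e^0,e^1)\in E$ and $w=(y,u)$ is a measurable selection of $W$, taken modulo null sets. It is complete for the metric

$$
d(z,\tilde z):=|e-\tilde e|+\int_a^bk\,|w-\tilde w|\,dt.
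$$

To $z$ we associate the arc and the cost

$$
x_z(t):=e^0+\int_a^tf_s(w(s))\,ds,\qquad I(z):=\ell(e)+\int_a^b\Lambda_t(w(t))\,dt.
$$

By (4.1), both $\|x_z-x_{\tilde z}\|_\infty$ and $\|x_z'-x_{\tilde z}'\|_1$ are at most $d(z,\tilde z)$, and $I$ is Lipschitz on bounded sets. For $0<\delta<\rho/3$, define

$$
\begin{aligned}
Q(z)&:=\big[(I(z)+\delta^2)^+\big]^2+|x_z(b)-e^1|^2+\int_a^bk\,|x_z-y|^2\,dt,\\
\Phi(z)&:=\sqrt{Q(z)}+\int_a^bk\,\psi_t(w)\,dt.
\end{aligned}\tag{4.6}
$$

Then $\Phi$ is continuous and nonnegative, and $\Phi(0)=\delta^2$. Ekeland's principle gives a point $z=(e,w)$ with $d(z,0)\le\delta$ that minimizes $\Phi+\delta\,d(\cdot,z)$. Write $x:=x_z$, so that $\|x\|_\infty\le\delta$ and $\|x'\|_1\le\delta$.

The number $\sigma:=\sqrt{Q(z)}$ is positive. Otherwise $y=x$ a.e. and $(x(a),x(b))=e$, so that $(x,u)$ would be a competitor in (H1) with cost $I(z)\le-\delta^2<0$. We may therefore define $\lambda$ and an arc $p$ by

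$$
\lambda:=\frac{(I(z)+\delta^2)^+}{\sigma},\qquad p(b):=\frac{e^1-x(b)}{\sigma},\qquad p':=\frac{k\,(x-y)}{\sigma}.
$$

By construction,

$$
\lambda^2+|p(b)|^2+\int_a^b\frac{|p'|^2}{k}\,dt=1.\tag{4.7}
$$

The Cauchy–Schwarz inequality then gives $\lambda+\|p\|_\infty+\delta\le M$.

*Step 2: pointwise minimization.* Let $\tilde z=(\tilde e,\tilde w)\in X$, with $\tilde w=(\tilde y,\tilde u)$ and $d:=d(\tilde z,z)\le1$. Write $\Delta$ for increments from $z$ to $\tilde z$. We expand the three terms of $Q$. For the first we use $[(s+\tau)^+]^2\le(s^+)^2+2s^+\tau+\tau^2$, and for the third we use

$$
|x_{\tilde z}-\tilde y|^2=|x-\tilde y|^2+2\langle x-y,\Delta x\rangle-2\langle\Delta y,\Delta x\rangle+|\Delta x|^2.
$$

Since $\|\Delta x\|_\infty\le d$, $\int k|\Delta y|\le d$ and $\Delta I=O(d)$, we obtain

$$
\begin{aligned}
\Delta\sqrt Q\le\frac{\Delta Q}{2\sigma}\le{}&\lambda\,\Delta I-\langle p(b),\Delta x(b)-\Delta e^1\rangle+\int_a^b\langle p',\Delta x\rangle\,dt\\
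&+\int_a^b\frac{k}{2\sigma}\big(|x-\tilde y|^2-|x-y|^2\big)\,dt+Cd^2,
\end{aligned}
$$

where $C$ does not depend on $\tilde z$. Integrate $\langle p',\Delta x\rangle$ by parts and use $\Delta\Phi+\delta d\ge0$. The result is

$$
g(\tilde e)-g(e)+\int_a^b\big[h_t(\tilde w(t))-h_t(w(t))\big]\,dt\ge-Cd^2,\tag{4.8}
$$

where

$$
\begin{aligned}
g(\tilde e)&:=\lambda\ell(\tilde e)-\langle(p(a),-p(b)),\tilde e\rangle+\delta|\tilde e-e|,\\
h_t(\tilde w)&:=-H_t^{\lambda,p(t)}(\tilde w)+k(t)\Big[\frac{|\tilde y-x(t)|^2}{2\sigma}+\psi_t(\tilde w)+\delta|\tilde w-w(t)|\Big].
\end{aligned}
$$

Taking $\tilde w=w$ shows that $e$ minimizes $g+C|\cdot-e|^2$ locally on $E$. By Fermat's rule,

$$
(p(a),-p(b))\in\lambda\partial_L\ell(e)+N_E^L(e)+\delta B.\tag{4.9}
$$

We claim that $w(t)$ minimizes $h_t$ on $W(t)$ for almost every $t$. If not, the selection theorem yields $\theta>0$, a set $P$ of positive measure, and a measurable selection $\bar w$ of $W$ on $P$ such that

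$$
h_t(\bar w(t))-h_t(w(t))\le-\theta k(t),\qquad t\in P.
$$

Keep $e$, and replace $w$ by $\bar w$ on a subset $P'\subset P$ for which $\mu:=\int_{P'}k\,dt$ is positive and small. Then $d\le2\mu/\rho$, and (4.8) gives $\theta\mu\le4C\mu^2/\rho^2$. This is false for small $\mu$, which proves the claim.

*Step 3: the minimizer avoids the edge of $W(t)$.* Comparing values of $h_t$, we find that for almost every $t$, every point $\tilde w=(x(t),\tilde u)\in S(t)$ with $D_t^\rho(\tilde w)\ge2\rho$ satisfies

$$
H_t^{\lambda,p(t)}(\tilde w)+k(t)\psi_t(w(t))\le H_t^{\lambda,p(t)}(w(t))+2\delta k(t)/\rho.\tag{4.10}
$$

Since $3|x(t)|<\rho$, Proposition 4.1(b) with $v=0$ provides such a point in $\rho B$. From (4.10) and (4.1) we deduce

$$
\psi_t(w(t))\le(\lambda+|p(t)|+\delta)\,\frac2\rho\le\frac{2M}{\rho}<\frac{3M}{\rho}.
$$

Hence $D^\rho_t(w(t))>\rho$, and $W(t)$ coincides with $S(t)$ near $w(t)$.

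We now apply Fermat's rule to $h_t$ on $S(t)$. The quadratic term has gradient $(-p'(t),0)$ at $w(t)$, so

$$
p'(t)\in A_t(\lambda,p(t),w(t),\gamma(t))\quad\text{a.e.},\qquad\gamma(t):=\begin{cases}\delta k(t)&\text{if }|w(t)|<\rho,\\(\delta+L)k(t)&\text{otherwise.}\end{cases}\tag{4.11}
$$

*Step 4: letting $\delta\to0$.* Carry out Steps 1–3 with $\delta_i:=2^{-i}\rho/4$, and index the resulting objects by $i$. We have $e_i\to0$ and $\|x_i\|_\infty\to0$. Since $\sum_i\int k|w_i|\,dt<\infty$, we also have $w_i\to0$ a.e., and hence $\gamma_i\to0$ a.e. By (4.9), (4.11) and Proposition 4.2, a subsequence of $(\lambda_i,p_i)$ converges uniformly to a multiplier $(\lambda,p)$.

Suppose that this multiplier is zero. By Proposition 4.1(a),

$$
|p_i'|/k\le2(\lambda_i+|p_i|)+2\gamma_i/k,
$$

and the right side is uniformly bounded and tends to $0$ a.e. By dominated convergence, the left side of (4.7) tends to $0$, which is impossible.

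Finally, fix $t$ outside the null sets met so far, and let $(0,v)\in S(t)$ with $D_t^\rho(0,v)>2\rho$. For large $i$, Proposition 4.1(b) gives points $\tilde w_i=(x_i(t),v_i)\in S(t)$ that converge to $(0,v)$. Eventually (4.10) applies to them. Dropping the nonnegative term $k\psi_t$ and passing to the limit gives $H_t^{\lambda,p(t)}(0,v)\le H_t^{\lambda,p(t)}(0)$. ∎

**End of the proof.** Apply Proposition 4.3 with $\rho_i\to0$, and scale the multipliers so that $\lambda_i+\|p_i\|_\infty=1$. By Proposition 4.2, with $e_i$, $\delta_i$, $w_i$ and $\gamma_i$ all zero, a subsequence converges uniformly to a multiplier $(\lambda,p)$ with $\lambda+\|p\|_\infty=1$. If $(0,v)\in S(t)$ and $|v|<R(t)$, then (4.3) gives $D_t^{\rho_i}(0,v)>2\rho_i$ for all large $i$. So (2.3) holds in the limit, for almost every $t$.

For part 2, take the multiplier just constructed for each $R_i$. The notion of a multiplier does not depend on the radius or on the normalization. We may therefore apply Proposition 4.2 to this sequence in the variables belonging to $R_1$, and the limit again satisfies $\lambda+\|p\|_\infty=1$. In the original variables, for almost every $t$, each $u$ satisfies $|u-u_*(t)|<R_i(t)$ for all large $i$. Hence the limit satisfies the global Weierstrass condition.

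In either part, if $\lambda>0$ we divide by $\lambda$ to obtain $\lambda_0=1$. If $\lambda=0$, then $p\not\equiv0$, and Proposition 4.1(a) gives $|p'|\le2k|p|$. By Gronwall's lemma, $p$ vanishes nowhere. This proves the nontriviality condition and completes the proof of Theorem 2.1. ∎
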